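# A Short Proof of the A-Posteriori Error Estimate for the Reference Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bicriterial optimal control problem for the heat equation with bilateral control constraints is scalarized by the Euclidean distance to a reference point lying below all attainable objective values. In this setting Banholzer, Beermann and Volkwein bounded the distance from any admissible control to the optimal one by a computable residual. Their estimate is proved here, with the same constant, by shifting the reference point. The argument needs no second derivatives and uses only convexity and differentiability of the tracking objective. An example shows that the constant is optimal.

*Keywords:* Optimal control, multiobjective optimization, reference point method, a-posteriori error analysis, convexity.

## 1. INTRODUCTION

Steering a system close to a target and spending little control effort are competing goals. The reference point method finds compromises between them by minimizing the distance from the objective vector to a point $z$ below the Pareto front; see Ehrgott (2005). Since this is repeated for many points $z$, the state equation is often replaced by a reduced model, obtained for instance by proper orthogonal decomposition (POD). The resulting controls are suboptimal, and their error has to be certified.

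The main result of Banholzer et al. (2016), their Theorem 7, is such a certificate. It belongs to the perturbation method, which was applied to POD by Tröltzsch and Volkwein (2009) and Kammann et al. (2013). Its proof computes the Hessian of the distance function by a second adjoint equation, shows coercivity by a duality identity, and then applies the mean value theorem.

In this note all of these steps are replaced by one observation: *raising $z_2$ by $\kappa$ subtracts $\kappa u$ from the gradient of the distance function.* That function stays convex as long as the reference point stays below the attainable values. We raise $z_2$ as far as this allows, and monotonicity of the gradient gives the estimate.

The analysis of Banholzer et al. (2016) was continued in Banholzer et al. (2017) and Banholzer (2017, 2021); for a-priori finite element estimates see Fuica and Volkwein (2026). As we recall them, the two works of 2017 avoid the Hessian by expanding a difference of gradients, which are cubic in the control, and regrouping it into squares. This uses that both objectives are quadratic, and it gives a refinement which we recover in Remark 4. The shift makes this computation unnecessary as well. We know of no earlier use of the shift for this estimate, but we could consult only the abstracts of these four works.

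The remaining ingredients are standard. In particular, splitting off a multiple of $\|u\|^2$ is the usual description of strong convexity; see Bauschke and Combettes (2017). In linear-quadratic problems this term is present from the start, and Kartmann and Volkwein (2025) use it for a short proof in the unconstrained case.

Section 2 fixes the setting. The estimate is proved in Sections 3.1–3.3, and Section 3.4 deduces Lipschitz dependence on the reference point. Section 4 contains the example, and Section 5 concludes.

*Notation:* Inequalities between vectors hold componentwise, and $|\cdot|$ is the Euclidean norm. For $\xi\in\mathbb R$ we put $[\xi]_\pm=\max(0,\pm\xi)$. Norms and inner products without subscript are those of the control space $\mathcal U$.

## 2. PROBLEM FORMULATION

### 2.1 The state equation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, $T>0$, $H=L^2(\Omega)$ and $\mathcal U=L^2(0,T)^m$. Given $\chi_1,\dots,\chi_m,y_\circ\in L^\infty(\Omega)$ and a control $u\in\mathcal U$, consider

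$$
\begin{aligned}
y_t-\Delta y&=\sum_{i=1}^m u_i\chi_i &&\text{in }(0,T)\times\Omega,\\
\partial y/\partial\boldsymbol n&=0&&\text{on }(0,T)\times\partial\Omega,\\
y(0)&=y_\circ&&\text{in }\Omega.
\end{aligned}\tag{1}
$$

We need only the following classical fact: (1) has a unique weak solution $y_u$, and $u\mapsto y_u(T)$ is a continuous affine map from $\mathcal U$ to $H$; see Dautray and Lions (2000).

### 2.2 The multiobjective optimal control problem

Fix $y_\Omega\in H$ and $u_a,u_b\in\mathcal U$ with $u_a\le u_b$. The components of $\hat J=(\hat J_1,\hat J_2)$,

$$
\hat J_1(u)=\tfrac12\|y_u(T)-y_\Omega\|_H^2,\qquad \hat J_2(u)=\tfrac12\|u\|^2,
$$

are to be minimized over the nonempty, bounded, closed and convex set

$$
\mathcal U_{\mathsf{ad}}=\{u\in\mathcal U\mid u_a\le u\le u_b\text{ a.e. in }(0,T)\}.
$$

Each objective is half the squared Hilbert norm of a continuous affine map. Hence both are convex and Fréchet differentiable, with continuous affine gradients.

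## 3. THE REFERENCE POINT METHOD

### 3.1 The reference point problem

For $z\in\mathbb R^2$ the *distance function* is

$$
F_z(u)=\tfrac12\big(\hat J_1(u)-z_1\big)^2+\tfrac12\big(\hat J_2(u)-z_2\big)^2,
$$

and the *reference point problem* is

$$
(\hat{\mathbf P}_z)\qquad \min F_z(u)\quad\text{subject to}\quad u\in\mathcal U_{\mathsf{ad}}.
$$

Our hypothesis on $z$ is

$$
z_1\le\inf_{u\in\mathcal U_{\mathsf{ad}}}\hat J_1(u),\qquad
\bar\kappa_z:=\inf_{u\in\mathcal U_{\mathsf{ad}}}\hat J_2(u)-z_2>0.\tag{2}
$$

It follows from the hypotheses of Banholzer et al. (2016), namely their standing assumption $z<\hat J(u)$ on $\mathcal U_{\mathsf{ad}}$ together with $\bar\kappa_z>0$.

**Lemma 1.** Let $w\in\mathbb R^2$ satisfy $w\le\hat J(u)$ for all $u\in\mathcal U_{\mathsf{ad}}$. Then $F_w$ is convex on $\mathcal U_{\mathsf{ad}}$, and

$$
\langle\nabla F_w(v)-\nabla F_w(u),v-u\rangle\ge0\quad\text{for all }u,v\in\mathcal U_{\mathsf{ad}}.\tag{3}
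$$

**Proof.** The functions $\hat J_i-w_i$ are convex and nonnegative on $\mathcal U_{\mathsf{ad}}$. Their squares are convex there, because $\xi\mapsto\xi^2$ is convex and increasing on $[0,\infty)$. Thus $\varphi(s)=F_w(u+s(v-u))$ is convex on $[0,1]$, and (3) is the inequality $\varphi'(1)\ge\varphi'(0)$. □

A continuous convex function on a nonempty, bounded, closed and convex subset of a Hilbert space attains its minimum; see Bauschke and Combettes (2017). So $(\hat{\mathbf P}_z)$ has a solution under (2).

### 3.2 Optimality conditions

Since $\nabla\hat J_2(u)=u$, we have for every $z\in\mathbb R^2$

$$
\nabla F_z(u)=\big(\hat J_1(u)-z_1\big)\nabla\hat J_1(u)+\big(\hat J_2(u)-z_2\big)u.\tag{4}
$$

At a solution $\bar u_z$ of $(\hat{\mathbf P}_z)$, the derivative of $F_z$ towards any admissible control is nonnegative:

$$
\langle\nabla F_z(\bar u_z),u-\bar u_z\rangle\ge0\quad\text{for all }u\in\mathcal U_{\mathsf{ad}}.\tag{5}
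$$

For an arbitrary $\tilde u\in\mathcal U_{\mathsf{ad}}$, such as a POD approximation of $\bar u_z$, put $g=\nabla F_z(\tilde u)$. The residual of the perturbation method is

$$
\zeta_i(t)=\begin{cases}
[g_i(t)]_-&\text{if }\tilde u_i(t)=(u_a)_i(t),\\
-[g_i(t)]_+&\text{if }\tilde u_i(t)=(u_b)_i(t),\\
-g_i(t)&\text{otherwise.}
\end{cases}\tag{6}
$$

Where the two bounds coincide, either of the first two lines may be used. From $|\zeta_i|\le|g_i|$ we get $\zeta\in\mathcal U$. In the three cases $g_i+\zeta_i$ is nonnegative, nonpositive and zero, respectively. Therefore $(g_i+\zeta_i)(u_i-\tilde u_i)\ge0$ a.e. for every admissible $u$, and

$$
\langle\nabla F_z(\tilde u)+\zeta,u-\tilde u\rangle\ge0\quad\text{for all }u\in\mathcal U_{\mathsf{ad}}.\tag{7}
$$

### 3.3 A-posteriori error estimation

With $\zeta$ from (6), the next result is Theorem 7 of Banholzer et al. (2016).

**Theorem 2.** Let (2) hold, let $\bar u_z$ solve $(\hat{\mathbf P}_z)$, and let $\tilde u\in\mathcal U_{\mathsf{ad}}$. Then every $\zeta\in\mathcal U$ satisfying (7), in particular the residual (6), obeys

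$$
\|\bar u_z-\tilde u\|\le\frac{1}{\bar\kappa_z}\,\|\zeta\|.\tag{8}
$$

**Proof.** Raise the reference point to $w=(z_1,z_2+\bar\kappa_z)$. By (2), Lemma 1 applies to $w$. By (4), $\nabla F_w(u)=\nabla F_z(u)-\bar\kappa_z u$. With $e=\tilde u-\bar u_z$, inequality (3) therefore reads

$$
\bar\kappa_z\|e\|^2\le\langle\nabla F_z(\tilde u),e\rangle-\langle\nabla F_z(\bar u_z),e\rangle.\tag{9}
$$

The first inner product is at most $-\langle\zeta,e\rangle\le\|\zeta\|\,\|e\|$ by (7) with $u=\bar u_z$. The second is nonnegative by (5) with $u=\tilde u$. This gives (8). □

Any solution $\tilde u$ of $(\hat{\mathbf P}_z)$ satisfies (7) with $\zeta=0$, so (8) also shows that $\bar u_z$ is unique.

**Remark 3.** The quadratic form of $\hat J_1$ was not used. Theorem 2 and its proof hold for every convex, Fréchet differentiable $\hat J_1:\mathcal U\to\mathbb R$, even if $F_z$ has no Hessian. ◇

**Remark 4.** The refinement mentioned in the introduction follows from a larger shift. Keep the assumptions of Theorem 2, fix $u\in\mathcal U_{\mathsf{ad}}$, and put $\kappa_z(u)=\hat J_2(u)-z_2$ and $w=(z_1,\hat J_2(u))$. The first summand of $F_w$ is convex on $\mathcal U_{\mathsf{ad}}$. The second is nonnegative and vanishes at $u$ together with its gradient. So on $\mathcal U_{\mathsf{ad}}$ the function $F_w$ lies above its tangent at $u$. By (4), $F_z-F_w$ equals $\frac12\kappa_z(u)\|\cdot\|^2$ up to a constant. Hence

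$$
F_z(v)\ge F_z(u)+\langle\nabla F_z(u),v-u\rangle+\tfrac12\kappa_z(u)\|v-u\|^2\quad\text{for all }v\in\mathcal U_{\mathsf{ad}}.
$$

Adding the cases $(u,v)=(\bar u_z,\tilde u)$ and $(u,v)=(\tilde u,\bar u_z)$ gives (9) with $\frac12(\kappa_z(\bar u_z)+\kappa_z(\tilde u))$ in place of $\bar\kappa_z$. Since $\kappa_z(\bar u_z)\ge\bar\kappa_z$,

$$
\|\bar u_z-\tilde u\|\le\frac{2\,\|\zeta\|}{\bar\kappa_z+\kappa_z(\tilde u)}.\qquad ◇
$$

### 3.4 Lipschitz continuity of the mapping $z\mapsto\bar u_z$

Theorem 8 and Remark 9 of Banholzer et al. (2016) follow from Theorem 2 by another choice of $\zeta$. The constant

$$
L=\sup_{u\in\mathcal U_{\mathsf{ad}}}\big(\|\nabla\hat J_1(u)\|^2+\|u\|^2\big)^{1/2}
$$

is finite, because $\nabla\hat J_1$ is continuous affine and $\mathcal U_{\mathsf{ad}}$ is bounded.

**Corollary 5.** If $z$ and $z'$ satisfy (2), then

$$
\|\bar u_z-\bar u_{z'}\|\le\frac{L}{\bar\kappa_z}\,|z-z'|.
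$$

In particular, for each $\bar\kappa>0$ the mapping $z\mapsto\bar u_z$ is Lipschitz continuous on the set of all $z$ satisfying (2) and $\bar\kappa_z\ge\bar\kappa$.

**Proof.** By (5) for $z'$, the control $\tilde u=\bar u_{z'}$ satisfies (7) with

$$
\zeta=\nabla F_{z'}(\tilde u)-\nabla F_z(\tilde u)=(z_1-z_1')\nabla\hat J_1(\tilde u)+(z_2-z_2')\tilde u.
$$

Insert $\|\zeta\|\le L|z-z'|$ into (8). □

## 4. AN EXAMPLE

### 4.1 Setting

Take $\Omega=(0,1)^2$, $T=m=1$, $\chi_1\equiv1$, $y_\circ=y_\Omega\equiv0$, $u_a\equiv0$ and $u_b\equiv1$. The state $y_u(t)=\int_0^tu\,\mathrm ds$ is constant in space, so

$$
\hat J_1(u)=\frac12\Big(\int_0^1u\,\mathrm dt\Big)^2,\qquad\nabla\hat J_1(u)\equiv\int_0^1u\,\mathrm dt.
$$

### 4.2 Results

For $z=(-1,-1)$ we have $\bar u_z=0$ and $\bar\kappa_z=1$. Let $\tilde u$ be the indicator function of $(0,\varepsilon)$, where $0<\varepsilon<1$. Then (4) and (6) give

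$$
g=\big(1+\tfrac{\varepsilon^2}{2}\big)\varepsilon+\big(1+\tfrac\varepsilon2\big)\tilde u>0,\qquad
\zeta=-\big(1+\tfrac{3\varepsilon}{2}+\tfrac{\varepsilon^3}{2}\big)\tilde u.
$$

The ratio of the two sides of (8) tends to $1$ as $\varepsilon\to0$. Hence $1/\bar\kappa_z$ cannot be replaced in general by $c/\bar\kappa_z$ with $c<1$.

For $z=(2,-1)$ we still have $\bar\kappa_z=1$, but the condition on $z_1$ fails. For admissible $u$ put $a=\hat J_1(u)\in[0,\frac12]$. The Cauchy–Schwarz inequality gives $\hat J_2(u)\ge a$, so

$$
F_z(u)\ge\tfrac12(a-2)^2+\tfrac12(a+1)^2=\big(a-\tfrac12\big)^2+\tfrac94.
$$

The value $\frac94$ is attained exactly at $u\equiv1$, which is thus the unique solution. Yet $\tilde u=0$ has $g=\zeta=0$, and (8) is false. The condition on $z_1$, which Banholzer et al. (2016) impose when they define $F_z$, therefore cannot be dropped.

## 5. CONCLUSION

Under (2), the a-posteriori estimate expresses the monotonicity of $\nabla F_w$ at the raised reference point $w=(z_1,z_2+\bar\kappa_z)$. Uniqueness and Lipschitz dependence of the optimal control are special cases of the same inequality. The state equation enters only through the convexity and differentiability of $\hat J_1$. The proof thus carries over to any model in which $u\mapsto y_u(T)$ is continuous and affine, including linear convection-diffusion equations.
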